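\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calU}{\mathcal{U}}

\begin{document}

\title{Key Consumption versus Channel Uses in\\ Error Free Perfect Secrecy Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ho, Chan, Grant and Uduwerelle showed that, in an error free and perfectly secret cipher whose key is independent of the message, the entropies of the key and the ciphertext are at least the logarithm of the number of messages. They left open how much more is needed when the expected key consumption is limited. We strengthen their bound to a water-filling bound which depends on the key consumption, and show that it is tight up to an absolute constant. For every finite source and every feasible limit on the key consumption, the least ciphertext entropy is within $9/4$ bits of the bound, and both entropies can be brought within $9/2$ bits of it simultaneously. The limit is met exactly, even when it equals the source entropy and the source probabilities are irrational. Countable alphabets are allowed, as that case requires. The constant $9/4$ cannot be replaced by $5/4$.

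We also give a linear program which, for any fixed excess key consumption, determines the least ciphertext entropy with an error that vanishes uniformly as the number of messages grows. For long blocks from a non-uniform memoryless source, this entropy is found up to a vanishing term.
\end{abstract}

\section{Introduction}
In Shannon's cipher system~\cite{shannon}, a sender uses a secret key $R$ to turn a message $U$ into a public ciphertext $X$. The system is \emph{error free} if $R$ and $X$ determine $U$, and has \emph{perfect secrecy} if $X$ is independent of $U$. Suppose that the key is also independent of the message, and that $U$ takes $m$ values. The main theorem of Ho, Chan, Grant and Uduwerelle~\cite[Theorem~1]{ho} states that no value of $X$ or $R$ has probability above $1/m$, whatever the source distribution $P$. In particular,
\begin{equation}\label{eq:old}
\min\{H(X),H(R)\}\ge\log m .
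\end{equation}
A related bound for secret sharing appears in~\cite{blundo}.

The one-time pad attains~\eqref{eq:old}, but it wastes key when the source is not uniform. It is shown in~\cite{ho} that the key spent on a message is measured by the \emph{expected key consumption} $I(R;UX)$, which is at least $H(U)$. Since $H(X)$ measures the number of channel uses, the quantity of interest is
\begin{equation}\label{eq:Hstar}
H^*(\delta)=\inf\{H(X): I(R;UX)\le H(U)+\delta\},\qquad\delta\ge0 .
\end{equation}
Two problems are posed in~\cite{ho}. The first is to determine this tradeoff. The second is to minimize $H(X)$ and $H(R)$ when $\delta=0$.

For $\delta=0$, a lower bound slightly stronger than $\log(1/\pi)$ is proved in~\cite{ho}, where $\pi$ is the smallest source probability. The \emph{partition code} of~\cite{ho} attains it if all source probabilities are multiples of $\pi$. For other rational sources that code needs $\log\theta$ bits, where $\theta$ is a common denominator of the probabilities, and this is unbounded even for a nearly fair coin. For irrational sources, finite alphabets are ruled out~\cite[Theorem~9]{ho} and no code with $\delta=0$ is given. Designs based on prefix codes and partition codes were studied further in~\cite{udu}. Ryabko~\cite{ryabko} combined trimmed prefix codes with random padding to bring the average key length close to the source entropy. We are not aware of an earlier result which determines $H^*(\delta)$ within a constant for all sources and all $\delta$.

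Our first result does so. Define
\begin{equation}\label{eq:q}
q_\delta=\max\Big\{\min_uQ(u): D(P\Vert Q)\le\delta\Big\},
\end{equation}
where $Q$ ranges over distributions on the messages. As $\delta$ grows, $q_\delta$ rises from $\pi$ to $1/m$. Theorem~\ref{th:lower} replaces $\log m$ in~\eqref{eq:old} by $\log(1/q_\delta)$. Together with Theorem~\ref{th:two}, it gives
\begin{equation}\label{eq:main}
\log\frac1{q_\delta}\le H^*(\delta)<\log\frac1{q_\delta}+\frac94
\end{equation}
for every finite source and every $\delta\ge0$. Theorem~\ref{th:layer} gives an explicit code in which both $H(X)$ and $H(R)$ are within $9/2$ bits of the lower bound. These codes use countable alphabets. Theorem~\ref{th:gap} shows that~\eqref{eq:main} is false with $5/4$ in place of $9/4$.

Our second result closes the gap for large alphabets. We define a linear program with value $G(\delta)$, and prove in Theorem~\ref{th:lp} that for each fixed $\delta\ge0$,
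\begin{equation}\label{eq:main2}
G(\delta)\le H^*(\delta)\le G(\delta)+o(1)\qquad\text{as } m\to\infty,
\end{equation}
uniformly over all sources with $m$ messages. The upper bound in~\eqref{eq:main2} concerns the ciphertext only.

Several of our tools come from elsewhere. Splitting a mass into halves, quarters and so on, at a cost of two bits, goes back to Knuth and Yao~\cite{ky}, and is the basis of Li's approximation for minimum entropy coupling~\cite{li}. That technique makes every key produce the right message distribution. A cipher needs the same property for every ciphertext at once, and this is what our codes add. The linear program is modelled on the configuration programs and size rounding used for bin packing~\cite{gg,fl}. An approximation scheme for the related problem of coupling a fixed number of distributions was given by Compton~\cite{compton}.

\emph{Organization:} Section~\ref{se:lower} gives the model and the lower bound. Section~\ref{se:codes} constructs the codes and shows that a gap is unavoidable. Section~\ref{se:large} treats large alphabets and memoryless sources. Its main proof is deferred to Section~\ref{se:proof}.

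\emph{Notation.} The message has support $\calU=\{1,\dots,m\}$ with $m\ge2$, probabilities $p_u=P(u)$, and $\pi=\min_up_u$. Keys and ciphertexts have finite or countable supports. Logarithms have base $2$, $\eta(y)=-y\log y$, and $h(y)=\eta(y)+\eta(1-y)$.

\section{Lower Bounds under Limited Key Consumption}\label{se:lower}

\begin{definition}[EPS system~\cite{ho}]
A triple $(R,U,X)$ is an \emph{error free perfect secrecy} (EPS) system if $I(U;X)=I(U;R)=0$ and $U=g(X,R)$ for some function $g$. Its \emph{excess} is $I(R;UX)-H(U)$.
\end{definition}

We extend $g$ arbitrarily to pairs of probability zero. By the chain rule,
\begin{equation}\label{eq:sym}
I(R;UX)=H(U)+I(X;R)=I(X;UR).
\end{equation}
Hence interchanging $X$ and $R$ gives an EPS system with the same excess.

For $0<s\le1/m$, let
\[
\Delta(s)=\min\{D(P\Vert Q): Q(u)\ge s\text{ for all }u\}.
\]
The minimizer has the water-filling form $Q(u)=\max\{s,\lambda p_u\}$, where $\lambda$ normalizes the sum. Also, $H(U)+\Delta(2^{-\ell})$ is the minimum of $\sum_up_u\ell_u$ over real numbers $\ell_u\le\ell$ with $\sum_u2^{-\ell_u}\le1$, which is the continuous form of length-limited source coding. These constraints are jointly convex in $\ell$ and $(\ell_u)$, so $\Delta(2^{-\ell})$ is convex in $\ell$.

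\begin{theorem}[Lower bounds on $H(X)$ and $H(R)$]\label{th:lower}
In an EPS system, all probability masses of $X$ and $R$ are at most $1/m$, and
\begin{equation}\label{eq:point}
I(R;UX)-H(U)\ge\max\big\{\E\,\Delta(P_X(X)),\ \E\,\Delta(P_R(R))\big\}.
\end{equation}
Consequently, if the excess is at most $\delta$, then $\min\{H(X),H(R)\}\ge\log(1/q_\delta)$.
\end{theorem}

\begin{IEEEproof}
Fix $x$ and let $Q_x(u)=\sum_{r:\,g(x,r)=u}P_R(r)$. The two independence conditions give
\[
p_uP_X(x)=\sum_{r:\,g(x,r)=u}P_{URX}(u,r,x)\le\sum_{r:\,g(x,r)=u}p_uP_R(r)=p_uQ_x(u).
\]
Thus $Q_x(u)\ge P_X(x)$ for all $u$. Summing over $u$ gives $P_X(x)\le1/m$, as in~\cite{ho}.

Given $(U,X)=(u,x)$, the key lies in a set of prior probability $Q_x(u)$. The divergence of its conditional distribution from $P_R$ is therefore at least $\log(1/Q_x(u))$. Averaging,
\[
I(R;UX)\ge\sum_xP_X(x)\sum_up_u\log\frac1{Q_x(u)}\ge H(U)+\E\,\Delta(P_X(X)).
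\]
If the excess is at most $\delta$ and $H(X)$ is finite, Jensen's inequality gives $\Delta(2^{-H(X)})\le\delta$. Hence $2^{-H(X)}\le q_\delta$. The claims for $R$ follow from~\eqref{eq:sym}.
\end{IEEEproof}

The two ends of the curve give known results. Since $\Delta(s)=0$ only for $s\le\pi$, zero excess forces all masses to be at most $\pi$~\cite[Theorem~11]{ho}. Since $\Delta(1/m)=\log m-H(U)$, a system with $H(X)=\log m$ consumes at least $\log m$ bits of key~\cite[Theorem~14]{ho}.

\section{Codes for Arbitrary Sources}\label{se:codes}

\begin{definition}[Balanced table]
Let $Q$ be a positive distribution on $\calU$. A \emph{$Q$-balanced table} consists of distributions $\alpha$ and $\beta$ and a map $g$ into $\calU$ such that, for all $u$,
\[
\sum_{x:\,g(x,r)=u}\alpha(x)=Q(u)\ \text{ for every }r,\qquad
\sum_{r:\,g(x,r)=u}\beta(r)=Q(u)\ \text{ for every }x .
\]
\end{definition}

Given such a table, set
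\[
P_{URX}(u,r,x)=p_u\,\alpha(x)\beta(r)\,\one\{g(x,r)=u\}/Q(u).
\]
Summing over $x$ gives $p_u\beta(r)$, and summing over $r$ gives $p_u\alpha(x)$. So this is an EPS system with $X\sim\alpha$ and $R\sim\beta$. On its support $P_{R|UX}(r|u,x)=\beta(r)/Q(u)$, and hence
\begin{equation}\label{eq:table}
I(R;UX)=H(U)+D(P\Vert Q).
\end{equation}

The partition code of~\cite{ho} is the case where $Q(u)=\psi_u/\theta$ for positive integers $\psi_u$ with sum $\theta$, both $\alpha$ and $\beta$ are uniform on $\mathbb Z_\theta$, and $g$ depends only on $x-r$. For $\delta>0$, put
\[
\gamma_\delta=\log\frac1{1-2^{-\delta}},\qquad \psi_u=\lceil(2^{\gamma_\delta}-1)mp_u\rceil .
\]
Then $\theta\le2^{\gamma_\delta}m$ and $Q(u)\ge2^{-\delta}p_u$. This partition code has excess at most $\delta$ and
\begin{equation}\label{eq:easy}
H(X)=H(R)\le\log m+\gamma_\delta .
\end{equation}
The bound diverges as $\delta\to0$. To cover all $\delta$, we construct tables which realize a real vector $Q$ exactly.

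\subsection{Small key and small ciphertext}
For $y\ge0$, let $b_n(y)$ be the $n$th binary digit of its fractional part, so that $y=\lfloor y\rfloor+\sum_{n\ge1}2^{-n}b_n(y)$. All these digits vanish when $y$ is an integer. Write $F_u=Q(1)+\dots+Q(u)$, with $F_0=0$.

\begin{definition}[Layered code]
Let $N$ be an integer with $N\min_uQ(u)\ge5$. The ciphertext and the key both have distribution
\[
\alpha_N(i,a)=2^{-i}/N,\qquad i\ge1,\ a\in\mathbb Z_N .
\]
For $0\le u\le m$, put $\tau=NF_u$ and
\begin{equation}\label{eq:T}
T_{ij}(u)=\lfloor\tau\rfloor+b_i(\tau)+b_j(\tau)-2b_{i+j-1}(\tau)+b_{i+j}(\tau).
\end{equation}
Ciphertext $(i,a)$ and key $(j,a')$ are decoded as the message $u$ for which
\[
T_{ij}(u-1)\le(a-a')\bmod N<T_{ij}(u).
\]
\end{definition}

Each pair of layers $(i,j)$ thus carries its own partition of $\mathbb Z_N$. The last two terms of~\eqref{eq:T} make the rounding errors cancel along every row and every column.

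\begin{theorem}[Both entropies within a constant]\label{th:layer}
The layered code is a $Q$-balanced table. Consequently, for every source and every $\delta\ge0$, there is an EPS system with excess at most $\delta$ and
\[
H(X)=H(R)=\log\left\lceil\frac5{q_\delta}\right\rceil+2\le\log\frac{22}{q_\delta}<\log\frac1{q_\delta}+\frac92 .
\]
\end{theorem}

\begin{IEEEproof}
We have $T_{ij}(0)=0$ and $T_{ij}(m)=N$. Moreover, $-2\le T_{ij}(u)-\lfloor NF_u\rfloor\le3$ and $\lfloor NF_u\rfloor-\lfloor NF_{u-1}\rfloor\ge5$. So $T_{ij}(u)$ is non-decreasing in $u$, and the decoder is well defined. By telescoping,
\[
\sum_{j\ge1}2^{-j}\big(2b_{i+j-1}(\tau)-b_{i+j}(\tau)\big)=b_i(\tau).
\]
Hence $\sum_j2^{-j}T_{ij}(u)=NF_u$ for every $i$. The keys which decode $(i,a)$ as $u$ therefore have total probability
\[
\sum_{j\ge1}\frac{2^{-j}}N\big(T_{ij}(u)-T_{ij}(u-1)\big)=Q(u).
\]
The other balance condition follows because $T_{ij}=T_{ji}$.

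Now let $Q$ attain~\eqref{eq:q}, take $N=\lceil5/q_\delta\rceil$, and apply~\eqref{eq:table}. We have $H(\alpha_N)=\log N+2$, and $N\le5.5/q_\delta$ since $q_\delta\le1/2$.
\end{IEEEproof}

The distribution $\alpha_N$ does not depend on $Q$. This lets the layered code repair a table which is only approximately balanced.

\begin{lemma}[Completion]\label{le:complete}
Let $\alpha_0$ be positive weights on a finite set, let $R_0$ be a discrete random variable, and let $g_0$ be a map into $\calU$. Define the loads $L_r(u)=\sum_{x:\,g_0(x,r)=u}\alpha_0(x)$. Suppose that for some $\zeta>0$ and all $x,r,u$,
\[
\Pr\{g_0(x,R_0)=u\}=Q(u),\qquad L_r(u)\le Q(u)-\zeta .
\]
Let $\sigma=1-\sum_x\alpha_0(x)$, let $N\ge5\sigma/\zeta$ be an integer, and let $R_1\sim\alpha_N$ be independent of the vector $L_{R_0}$. Then there is a $Q$-balanced table with key $(R_0,R_1)$ and
\begin{equation}\label{eq:complete}
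H(\alpha)=\sum_x\eta(\alpha_0(x))+\sigma\log\frac{4N}\sigma .
\end{equation}
For $N=\lceil5\sigma/\zeta\rceil$, the last term is at most $\sigma\log(22/\zeta)$.
\end{lemma}

\begin{IEEEproof}
Summing the load condition gives $\sigma\ge2\zeta$, which yields the last claim. Each $Q_r=(Q-L_r)/\sigma$ is a distribution with masses at least $5/N$. Add new ciphertexts with weights $\sigma\alpha_N$. When $R_0=r$, decode them by the layered code for $Q_r$ with key $R_1$. Decode the old ciphertexts by $g_0$.

Under every key, message $u$ has weight $L_r(u)+\sigma Q_r(u)=Q(u)$. Each new ciphertext is decoded as $u$ with probability $\E\,Q_{R_0}(u)$. This equals $Q(u)$ because $\E L_{R_0}=(1-\sigma)Q$.
\end{IEEEproof}

\subsection{Fewer channel uses}
For $0<t\le1/2$, put $\rho=1-t\lfloor1/t\rfloor$, and let
\[
\Lambda(t)=\log(1/t)+\rho\log(t/\rho)
\]
be the entropy of the distribution $(t,\dots,t,\rho)$. By majorization, this is the least entropy of a distribution whose masses are at most $t$. The bound of~\cite[Corollary~12]{ho} gives $H^*(0)\ge\Lambda(\pi)$. The function $\Lambda$ is continuous, and
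\begin{equation}\label{eq:Lambda}
\Lambda(t)<\log(1/t)+1/4 .
\end{equation}
Indeed, if $t\le0.47$ then $\rho\log(t/\rho)\le t(\log e)/e<1/4$. Otherwise $\rho<0.06$, and $\rho\log(t/\rho)\le\rho\log(1/(2\rho))<0.19$.

\begin{lemma}\label{le:split}
Let $1\le c\le M/2$ be integers. There is a finite distribution $\alpha$, depending only on $M$ and $c$, with $H(\alpha)\le\Lambda(c/M)+2$ and the following property. For any integers $\psi_1,\dots,\psi_m\ge c$ with sum $M$, there is a $(\psi/M)$-balanced table with ciphertext distribution $\alpha$ and key uniform on $\{0,\dots,M-1\}$.
\end{lemma}

\begin{IEEEproof}
Cut $[0,M]$ into cells of length $c$ and at most one shorter cell. Split each cell length $n$ into pieces by removing $\lceil n/2\rceil$ and repeating on the remainder $\lfloor n/2\rfloor$. By induction, every integer in $[0,n]$ is the total size of some subset of these pieces. The ciphertexts are the pieces of all the cells, and a piece $x$ of size $w_x$ has $\alpha(x)=w_x/M$.

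Given the cell, the index $K$ of the piece satisfies $\Pr\{K>i\}\le2^{-i}$. Comparing with the distribution $2^{-i}$ shows that its entropy is at most $\E K\le2$. This proves the entropy bound.

For a piece $x$ of the cell $[a,a+n]$, define $\chi_x$ on the integers of $[0,M]$ as follows. It is $0$ for $y\le a$ and $1$ for $y\ge a+n$. For $a<y<a+n$, fix a subset of the pieces of this cell with total size $y-a$, and let $\chi_x(y)$ indicate whether $x$ belongs to it. Extend $\chi_x$ to $\mathbb Z$ by $\chi_x(y+M)=\chi_x(y)+1$. Then
\begin{equation}\label{eq:count}
\sum_xw_x\chi_x(y)=y\qquad\text{for all }y\in\mathbb Z.
\end{equation}
If $y<y'$ and $\chi_x(y)>\chi_x(y')$, both points lie in the interior of the same translate of the cell of $x$. Hence $\chi_x(y')\ge\chi_x(y)$ whenever $y'\ge y+c$.

Put $\Psi_u=\psi_1+\dots+\psi_u$. For a key $z$, the integers $\chi_x(z+\Psi_u)$, $0\le u\le m$, are therefore non-decreasing, and their total increase is $1$. Let $g(x,z)$ be the $u$ at which the increase occurs, so that
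\[
\one\{g(x,z)=u\}=\chi_x(z+\Psi_u)-\chi_x(z+\Psi_{u-1}).
\]
Multiplying by $w_x$ and summing over $x$ gives $\psi_u$, by~\eqref{eq:count}. Summing over $z$ instead also gives $\psi_u$, because $\sum_{z=0}^{M-1}\chi_x(z+y)$ grows by one when $y$ does.
\end{IEEEproof}

For a rational source, the lemma already gives zero excess, finite alphabets and $H(X)\le\Lambda(\pi)+2$. Its key entropy still depends on the denominator. Completion removes that dependence and covers all real sources.

\begin{theorem}[Channel uses within $9/4$ bits]\label{th:two}
For every source and every $\delta\ge0$,
\begin{equation}\label{eq:two}
H^*(\delta)\le\Lambda(q_\delta)+2<\log\frac1{q_\delta}+\frac94 .
\end{equation}
In particular, $\Lambda(\pi)\le H^*(0)\le\Lambda(\pi)+2$. Moreover, for $0<\epsilon\le1/2$ there is an EPS system with excess at most $\delta$ and
\[
H(X)\le\log\frac1{q_\delta}+\frac94+h(\epsilon)+4\epsilon,\qquad
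H(R)\le\log\frac1{q_\delta}+\log\frac1\epsilon+8 .
\]
\end{theorem}

\begin{IEEEproof}
Let $Q$ attain~\eqref{eq:q} and write $q=q_\delta$. Put
\[
N=\lceil10/q\rceil,\qquad M=N\lceil1/\epsilon\rceil,\qquad c=\lceil Mq-2\rceil .
\]
Then $2/M\le\epsilon q/5$ and $(1-\epsilon/5)q\le c/M\le q$. Let $J$, $J'$ and $Z$ be independent, with $\Pr\{J=j\}=\Pr\{J'=j\}=2^{-j}$ for $j\ge1$, and $Z$ uniform on $\{0,\dots,M-1\}$. Set
\[
\Psi_u=\lfloor MF_u\rfloor+b_J(MF_u),\qquad\psi_u=\Psi_u-\Psi_{u-1}.
\]
These random integers satisfy $\sum_u\psi_u=M$, $\E\psi_u=MQ(u)$ and $|\psi_u-MQ(u)|<2$. In particular $\psi_u\ge c$.

Use the table of Lemma~\ref{le:split} for $\psi$ with key $Z$, and multiply its weights by $1-\epsilon$. With $R_0=(J,Z)$, each ciphertext is decoded as $u$ with probability $\E\psi_u/M=Q(u)$. The loads depend only on $J$, and satisfy
\[
(1-\epsilon)\psi_u/M\le(1-\epsilon)Q(u)+2/M\le Q(u)-\epsilon q/2 .
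\]
So Lemma~\ref{le:complete} applies with $\sigma=\epsilon$, $\zeta=\epsilon q/2$ and $R_1=(J',Z\bmod N)$. By~\eqref{eq:table}, the resulting system has excess at most $\delta$.

We have $N\le10.5/q$ and $M<16/(q\epsilon)$. Hence $H(R)=\log M+4$ obeys the stated bound, and~\eqref{eq:complete} gives
\[
H(X)\le h(\epsilon)+(1-\epsilon)\big(\Lambda(c/M)+2\big)+\epsilon\log(42/q).
\]
The stated bound on $H(X)$ follows from~\eqref{eq:Lambda}, $-\log(1-\epsilon/5)\le\epsilon/2$ and $\log42<5.5$. Letting $\epsilon\to0$ in the last display gives~\eqref{eq:two}.
\end{IEEEproof}

\subsection{A gap is unavoidable}
A fair coin has $H^*(0)=1$. An arbitrarily small bias raises this value by more than $5/4$ bits, although $\log(1/\pi)$ and $\Lambda(\pi)$ barely move.

\begin{theorem}[Nearly fair coins]\label{th:gap}
For the source $P=(s,1-s)$,
\[
\liminf_{s\downarrow1/2}H^*(0)\ge\log6-\frac13>1+\frac54 .
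\]
\end{theorem}

\begin{IEEEproof}
Let $1/2<s<2/3$ and consider a system with zero excess. By~\eqref{eq:sym}, $X$ and $R$ are independent. So every ciphertext is decoded as message $1$ with probability $s$, and every key decodes a set of ciphertexts of mass $s$ as message $1$.

Let $a\ge b\ge c\ge d$ be the four largest masses of $X$. On average, $2s>1$ of the first two ciphertexts are decoded as $1$. Some key therefore decodes both as $1$, and $a+b\le s$. This also gives $a+b+c<1$, so $d>0$. Similarly, $4s>2$ shows that some key decodes three of the first four as $1$. Thus $b+c+d\le s$. Finally,
\[
H(X)\ge\Phi:=\eta(a)+\eta(b)+\eta(c)+(1-a-b-c)\log(1/d).
\]

Let $s\downarrow1/2$ and pass to a subsequence on which $(a,b,c,d)$ converges. The limit satisfies $a+b\le1/2$ and $b+c+d\le1/2$. Hence $c\le1/4$, $d\le1/6$ and $1-a-b-c\ge1/4$. If $d=0$ in the limit, then $\Phi\to\infty$. Otherwise it suffices to show that $\Phi\ge\log6-1/3$ at the limit.

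If $a\ge1/3$, then $b,c,d\le1/2-a$ gives $\Phi\ge\eta(a)-(1-a)\log(1/2-a)$. The derivative of the right side is $(1+y-\ln y)\log e>0$, where $y=a/(1/2-a)$. Its value at $a=1/3$ is $\log6-1/3$.

If $a\le1/3$, put $\varphi(y)=y\log(6y)$. Then
\[
\log6-\Phi\le\varphi(a)+\varphi(b)+\varphi(c)+\tfrac14\log(6d).
\]
The point $(a,b)$ lies in the polygon with vertices $(0,0)$, $(\frac13,0)$, $(\frac13,\frac16)$ and $(\frac14,\frac14)$. By convexity, $\varphi(a)+\varphi(b)\le1/3$. If $c\le1/6$, neither of the remaining terms is positive. If $y=6c>1$, then $6d\le3-2y$, and their sum is at most $\frac14\log(y(3-2y))\le0$.
\end{IEEEproof}

\section{The Tradeoff for Large Alphabets}\label{se:large}
A key assigns to each message a list of ciphertexts. Each ciphertext on the list has a prior probability $S$, and a probability $V$ of being sent for that key and message. We relax the problem by recording only these numbers, and by asking only on average that the lists fit together.

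\begin{definition}[Fractional system]
A \emph{fractional system} consists of a probability measure $\mu$ on $(0,1]$ and, for each $u$, a random finite or countable list of pairs $(S_i,V_i)\in(0,1]^2$ with $\sum_iV_i=1$. Writing $\E_u$ for expectation over the list of $u$, we require for all Borel sets $A$ that
\begin{align}
\E_u\sum_{i:\,S_i\in A}V_i&=\mu(A)\quad\text{for each }u,\label{eq:F1}\\
\sum_u\E_u\sum_{i:\,S_i\in A}S_i&\le\mu(A).\label{eq:F2}
\end{align}
Its \emph{length} is $\int\log(1/s)\,d\mu(s)$, and its \emph{consumption} is $\sum_up_u\E_u\sum_iV_i\log(V_i/S_i)$. Let $G(\delta)$ be the infimum of the length over fractional systems with consumption at most $H(U)+\delta$.
\end{definition}

The objective and the constraints are linear in $\mu$ and the laws of the lists. Thus $G(\delta)$ is the value of an infinite dimensional linear program, in which no joint law of the lists appears.

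\begin{theorem}[Asymptotically exact tradeoff]\label{th:lp}
Every EPS system with excess at most $\delta$ satisfies $\min\{H(X),H(R)\}\ge G(\delta)$. Conversely, let $\xi>0$.
\begin{enumerate}
\item For each $\delta>0$ there is $m_0(\delta,\xi)$ such that $H^*(\delta)\le G(\delta)+\xi$ for every source with $m\ge m_0$.
\item There is $\pi_0(\xi)>0$ such that $H^*(0)\le G(0)+\xi$ for every source with $\pi\le\pi_0$.
\end{enumerate}
\end{theorem}

Since $\pi\le1/m$, this gives~\eqref{eq:main2}. The proof is in Section~\ref{se:proof}. We first record three properties of fractional systems.

\begin{enumerate}
\item Since $V_i\le1$, \eqref{eq:F1} and~\eqref{eq:F2} give $m\int_As\,d\mu\le\mu(A)$ for all $A$. So $\mu$ is carried by $(0,1/m]$, and every length is at least $\log m$.

\item Apply $y\log(y/S)\ge(y-S)\log e$ with $y=p_uV_i$, and sum using~\eqref{eq:F1} and~\eqref{eq:F2}. This shows that the consumption is well defined, and that
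\begin{equation}\label{eq:part}
\sum_up_u\E_u\sum_{i:\,S_i\in A}V_i\log\frac{V_i}{S_i}\ge\mu(A)H(U).
\end{equation}
It also shows that the consumption equals $H(U)$ exactly when $S_i=p_uV_i$ almost surely for every $u$. In that case~\eqref{eq:F2} follows from~\eqref{eq:F1}, and $\mu$ is carried by $(0,\pi]$.

\item For a random partition of a number $t$ into positive parts $y_i$, call the measure $A\mapsto t^{-1}\E\sum_{i:\,y_i\in A}y_i$ its \emph{profile}. Dividing all sizes by $\pi$ in the previous remark gives
\[
G(0)=\log(1/\pi)+\Gamma(\mathcal T),\qquad\mathcal T=\{p_u/\pi:u\in\calU\}.
\]
Here $\Gamma(\mathcal T)$ is the infimum of $\int\log(1/y)\,d\mu(y)$ over measures which are a profile of every $t\in\mathcal T$. All parts are at most $1$, so the minimality of $\Lambda$ (that is, majorization) gives
\begin{equation}\label{eq:Gamma}
\Gamma(\mathcal T)\ge\eta(t-\lfloor t\rfloor)/t\qquad\text{for every }t\in\mathcal T .
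\end{equation}
\end{enumerate}

\begin{example}
Suppose that the source probabilities take the two values $\pi$ and $3\pi/2$, in any proportions. Partition $3/2$ as $1+1/2$. Leave $1$ whole with probability $2/3$, and halve it otherwise. The two profiles agree and attain~\eqref{eq:Gamma}, so $\Gamma=1/3$. Hence
\[
H^*(0)=\log(1/\pi)+1/3+o(1)\qquad\text{as }\pi\to0 .
\]
The lower bound of~\cite{ho} is $\log(1/\pi)+o(1)$, while the best partition code with zero excess needs $\log(1/\pi)+1$.
\end{example}

\begin{corollary}[Memoryless sources]
Fix a non-uniform $P$, and let $H_n^*(\delta)$ be the value of~\eqref{eq:Hstar} for the source $P^n$. As $n\to\infty$,
\begin{align}
H_n^*(\delta)&=n\log m+\log\frac1{1-2^{-\delta}}+o(1)\qquad\text{for each fixed }\delta>0,\label{eq:iid1}\\
H_n^*(0)&=n\log\frac1\pi+\Gamma_\infty+o(1).\label{eq:iid2}
\end{align}
Here $\Gamma_\infty=\lim_n\Gamma(\mathcal T_n)\in[0,2]$, where $\mathcal T_n$ is the set of products of $n$ elements of $\mathcal T$. It is zero if and only if every $p_u$ is an integer multiple of $\pi$.
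\end{corollary}

\begin{IEEEproof}
The upper bound in~\eqref{eq:iid1} is~\eqref{eq:easy}. For the lower bound, fix $0<\gamma<\gamma_\delta$. Since $H(P)<\log m$, there are typical sets $A_n$ with $P^n(A_n)\to1$ and $|A_n|/m^n\to0$. If all masses of $Q$ are at least $2^{-\gamma}m^{-n}$, then $Q(A_n)\le1-2^{-\gamma}+o(1)$. By data processing,
\[
D(P^n\Vert Q)\ge P^n(A_n)\log\frac1{Q(A_n)}-h(P^n(A_n))\ge\log\frac1{1-2^{-\gamma}}-o(1).
\]
This exceeds $\delta$ for large $n$, so Theorem~\ref{th:lower} gives $H_n^*(\delta)\ge n\log m+\gamma$.

The sets $\mathcal T_n$ increase because $1\in\mathcal T$, so $\Gamma(\mathcal T_n)$ is non-decreasing. By Theorems~\ref{th:two} and~\ref{th:lp}, it is at most $\Lambda(\pi^n)-n\log(1/\pi)+2$, which tends to $2$. Theorem~\ref{th:lp} now gives~\eqref{eq:iid2}. If $\mathcal T$ consists of integers, partitions into ones give $\Gamma_\infty=0$. Otherwise $\Gamma_\infty>0$ by~\eqref{eq:Gamma}.
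\end{IEEEproof}

\section{Proof of Theorem~\ref{th:lp}}\label{se:proof}
Take an EPS system and a message $u$. Draw $R$, and list the pairs $(P_X(x),P_{X|UR}(x|u,R))$ whose second entry is positive. Let $\mu$ be the law of $P_X(X)$. The independence conditions give~\eqref{eq:F1}. Under any one key, the lists of different messages use disjoint sets of ciphertexts, which gives~\eqref{eq:F2}. The length is $H(X)$ and the consumption is $I(X;UR)$. By~\eqref{eq:sym}, the lower bound follows for both $X$ and $R$.

For the upper bounds we use a form of the Shapley--Folkman argument~\cite{starr}. Below, the constants in $O_k(\cdot)$ depend only on $k$.

\begin{lemma}\label{le:sf}
Any finitely many random vectors with values in $\{0,\dots,K\}^d$ can be coupled so that each coordinate of their sum is always within $dK$ of its mean.
\end{lemma}

\begin{IEEEproof}
Consider the polytope of all tuples of laws on $\{0,\dots,K\}^d$ whose means have the given sum. If more than $d$ laws in a tuple are not point masses, some nonzero perturbation within their supports preserves the $d$ linear equations. So at a vertex all but at most $d$ of the laws are point masses. Write the given tuple as a mixture of vertices. Draw a vertex, and then draw the vectors from its laws.
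\end{IEEEproof}

\subsection{Positive excess}
We prove the following claim. \emph{Fix $C,\xi'>0$. For all sufficiently large $m$, depending only on $C$ and $\xi'$, a fractional system with length $\ell\le\log m+C$ and finite consumption $\kappa$ yields an EPS system with $H(X)\le\ell+\xi'$ and $I(R;UX)\le\kappa+\xi'$.}

\emph{Types.} Fix an integer $k$. Let $s_j=2^{-j/k}/m$ and $A_j=(s_j,s_{j-1}]$ for $1\le j\le k^2$, and let $A_0=(0,2^{-k}/m]$. Put $\mu_j=\mu(A_j)$, and omit the types $j$ with $\mu_j=0$. The bound on $\ell$ gives $\mu_0\le C/k$.

Let $n_{uj}$ be the number of pairs in the list of $u$ with $S_i\in A_j$, and let $W_{uj}$ be the sum of their $V_i$. Then $\E W_{uj}=\mu_j$ for all $j$, and $\sum_u\E n_{uj}\le\mu_j/s_j$ for $j\ge1$. The log-sum inequality for $j\ge1$, together with~\eqref{eq:part} for $A_0$, gives
\begin{equation}\label{eq:Theta}
\Theta:=\sum_up_u\sum_{j\ge1}\E\Big[W_{uj}\log\frac{W_{uj}}{n_{uj}s_j}\Big]\le\kappa-\mu_0H(U)+\frac1k .
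\end{equation}

\emph{Controlling the counts.} Call $u$ heavy if $\sum_{j\ge1}\E n_{uj}>m^{1/3}$. At most $2^km^{2/3}$ messages are heavy. For them, replace every $W_{uj}$ by $\mu_j$, and replace $n_{uj}$ by $\lceil\E n_{uj}\rceil$ for $j\ge1$. The function $W\log(W/n)$ is jointly convex and non-increasing in $n$, so $\Theta$ does not increase.

For the other messages, replace $n_{uj}$ by $\min\{n_{uj},\lceil m^{2/3}\rceil\}$ for $j\ge1$. Since $\log y\le y$, this raises $\Theta$ by at most $m^{-1/3}$. Then replace every $W_{uj}$ by its conditional mean given the new vector $(n_{uj})_{j\ge1}$. This does not raise $\Theta$. We still have $\sum_jW_{uj}=1$ and $\E W_{uj}=\mu_j$, and $W_{uj}=0$ when $j\ge1$ and $n_{uj}=0$.

Couple the count vectors of the messages which are not heavy by Lemma~\ref{le:sf}. For $j\ge1$, the largest value $N_j$ of $\sum_un_{uj}$ then satisfies
\[
N_j\le\mu_j/s_j+O_k(m^{2/3}).
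\]
For type $0$, redefine $n_{u0}=\lceil mp_u\rceil$, and put $N_0=2m\ge\sum_un_{u0}$.

\emph{The cipher.} Take $N_j$ ciphertexts of type $j$. The key, drawn independently of $U$, consists of the counts and of uniformly random disjoint subsets of each type, one of size $n_{uj}$ for each $u$. To send $u$, choose type $j$ with probability $W_{uj}$, and send a uniform element of the subset assigned to $u$. Decoding is error free. For every message, each ciphertext of type $j$ has probability $\mu_j/N_j$. So this is an EPS system.

Since $s_j\le1/m$,
\[
\omega:=\sum_{j\ge1}\mu_j\log\frac{N_js_j}{\mu_j}\le(\log e)\sum_{j\ge1}(N_js_j-\mu_j)\le O_k(m^{-1/3}).
\]
With $\Theta$ now evaluated for the modified counts and weights,
\begin{align*}
H(X)&=\sum_{j\ge0}\mu_j\log\frac{N_j}{\mu_j}\le\ell+\frac1k+\omega+\mu_0\log\frac2{\mu_0},\\
I(X;UR)&=\Theta+\omega+\sum_up_u\E\Big[W_{u0}\log\frac{2mW_{u0}}{\lceil mp_u\rceil\mu_0}\Big]
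\le\kappa+\frac1k+m^{-1/3}+\omega+\mu_0\log\frac2{\mu_0}.
\end{align*}
The last step uses $W_{u0}\le1$ and~\eqref{eq:Theta}. Choosing $k$ large and then $m$ large proves the claim.

\emph{Meeting the limit exactly.} Put $C=\gamma_{\delta/2}$. By~\eqref{eq:easy}, some fractional system has consumption at most $H(U)+\delta/2$ and length at most $\log m+C$. Given $0<\lambda<1$, take a second one with consumption at most $H(U)+\delta$ and length at most $\min\{G(\delta)+\lambda,\log m+C\}$. Mix them with weights $\lambda$ and $1-\lambda$.

The mixture has consumption at most $H(U)+\delta-\lambda\delta/2$. Its length is at most $\log m+C$, and also at most $G(\delta)+\lambda(1+C)$ because $G(\delta)\ge\log m$. The claim with $\xi'=\min\{\lambda,\lambda\delta/2\}$ gives $H^*(\delta)\le G(\delta)+\lambda(2+C)$ for large $m$. This proves part~1).

\subsection{Zero excess}
Here no key consumption can be spared, so we build a $P$-balanced table. Fix an integer $k\ge4$ and put $\epsilon=1/k$. Take a fractional system with $S_i=p_uV_i$ and length $\ell\le G(0)+\epsilon$. By Theorem~\ref{th:two} and the lower bound already proved, $\ell\le\log(1/\pi)+3$. Hence $\mu_0:=\mu((0,\epsilon\pi))\le3/\log k$.

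\emph{Types.} For $k\le j\le k^2$, now let $s_j=j\epsilon^2\pi$, $A_j=[s_j,s_{j+1})$, $\mu_j=\mu(A_j)$ and $\nu_j=\int_{A_j}s^{-1}d\mu$. Then
\begin{equation}\label{eq:nu}
(1-\epsilon)\mu_j\le s_j\nu_j\le\mu_j,\qquad\nu_j\le k/\pi .
\end{equation}
Counting the entries of the list of $u$ in each $A_j$ gives a random vector $n$ with mean $p_u\nu$ and $\sum_js_jn_j\le p_u$.

\emph{Bins.} A message with $p_u<2k^3\pi$ forms one bin of mass $p_u$, with the count vector just described. Divide the mass of every other message into bins with masses in $[k^3\pi,2k^3\pi)$. For such a bin of mass $t$, obtain a count vector by rounding each coordinate of $t\nu$ up or down at random, without bias. Its total size is at most $t+k^2\pi\le(1+\epsilon)t$.

Thus every bin $B$, of mass $t_B\in[\pi,2k^3\pi)$, has a count vector with mean $t_B\nu$ and total size at most $(1+\epsilon)t_B$. Its entries are at most $4k^4$.

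\emph{Making the totals constant.} Lay the bins along $[0,1)$, and sort them into $k$ groups according to which interval $[(i-1)/k,i/k)$ contains their left endpoint. The group masses $f_i$ satisfy $|f_i-\epsilon|\le2k^3\pi$. Choose one group as a reserve, group $i$ being chosen with probability $f_i$. Draw the count vectors of all other bins by Lemma~\ref{le:sf}. Their sum has conditional mean $(1-f_i)\nu$, and by~\eqref{eq:nu} it always equals $(1-\epsilon)\nu+O_k(1)$. We can therefore fix positive integers
\[
N_j=(1-\epsilon)\nu_j+O_k(1),\qquad N_j\ge(1-\epsilon)\nu_j,
\]
which this sum never exceeds. Take $N_j$ items of type $j$ and size $s_j$. After the other bins are served, $O_k(1)$ items remain.

Represent the reserve bins as arcs of lengths $t_B/f_i$ on a circle of length one. Place the remaining items at equally spaced points, and rotate them uniformly at random. Each falls in $B$ with probability $t_B/f_i$. The arcs have length $O_k(\pi)$, so for small $\pi$ no reserve bin receives two items. A reserve bin then holds total size at most $\pi\le t_B$.

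For a bin $B$ in group $i$, the expected number of items of type $j$ is
\[
(1-f_i)t_B\nu_j+f_i\,\frac{t_B}{f_i}\big(N_j-(1-f_i)\nu_j\big)=t_BN_j .
\]
Permute the items of each type uniformly at random, and let $R_0$ be the resulting assignment of items to messages. It takes finitely many values, and every item is assigned to $u$ with probability exactly $p_u$.

\emph{Completion.} Give each item of type $j$ the weight $(1-2\epsilon)s_j$. The load of $u$ is at most
\[
(1-2\epsilon)(1+\epsilon)p_u\le p_u-\epsilon\pi .
\]
Lemma~\ref{le:complete}, with $Q=P$, $\zeta=\epsilon\pi$ and an independent $R_1$, gives a $P$-balanced table. By~\eqref{eq:table}, its excess is zero.

By~\eqref{eq:nu}, the total weight $a_j=(1-2\epsilon)s_jN_j$ of type $j$ satisfies $(1-4\epsilon)\mu_j\le a_j\le\mu_j+O_k(\pi)$. So $\sigma\le\mu_0+4\epsilon$, and~\eqref{eq:complete} gives
\[
H(X)-\log\frac1\pi\le\sum_ja_j\log\frac\pi{(1-2\epsilon)s_j}+(\mu_0+4\epsilon)\log(22k).
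\]
The logarithms in the sum lie in $[0,\log(2k)]$, and $(1-2\epsilon)s_j\ge(1-3\epsilon)s$ for $s\in A_j$. Also $\mu_0\log k\le\int_{(0,\epsilon\pi)}\log(\pi/s)\,d\mu$. Therefore
\[
H(X)\le\ell+\log\frac1{1-3\epsilon}+\frac{3\log22}{\log k}+4\epsilon\log(22k)+O_k(\pi).
\]
Choosing $k$ large and then $\pi$ small proves part~2).

\section{Conclusion}
The bound $\log m$ on the entropies of the key and the ciphertext is one end of a water-filling curve, indexed by the permitted key consumption. For every finite source, this curve is within $9/4$ bits of the least ciphertext entropy. The layered code brings both entropies within $9/2$ bits of it. In particular, every finite source can be encrypted with key consumption exactly $H(U)$ and both entropies $\log(1/\pi)+O(1)$, using countable alphabets. For fixed excess and growing alphabets, a linear program gives the least ciphertext entropy with vanishing error.

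Some questions remain. We have not determined $H^*(\delta)$ exactly for a general fixed source, and Theorem~\ref{th:gap} shows that an exact formula must be discontinuous in the source at $\delta=0$. The best constant in~\eqref{eq:main} lies between $5/4$ and $9/4$. Finally, we do not know whether one system can bring both $H(X)$ and $H(R)$ to $G(\delta)+o(1)$.

\end{document}
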